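# Collision-Free Robot Scheduling with Arbitrary Durations: Paths, Grids and a Treewidth Dichotomy for Asymptotic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Robot Scheduling, $k$ robots move without collisions on an $n$-vertex graph and must complete tasks at fixed vertices as quickly as possible. We study arbitrary task durations, with at most one task per vertex. On graphs of bounded treewidth, for any number of robots and any fixed $\varepsilon>0$, we compute in polynomial time a schedule of time span $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(n)$. On rectangular grids, every ratio below $10/9$ is NP-hard, even with an additive error polynomial in $n$. Thus, unless P = NP, a minor-closed class admits such an asymptotic scheme exactly when it has bounded treewidth. Our algorithm also gives a polynomial-time approximation scheme (PTAS) for non-crossing crane scheduling without travel times, for any number of cranes. On paths, Adamson, Flaherty, Potapov and Spirakis conjectured that the robot problem is solvable in polynomial time. We show that it is strongly NP-hard. We give a 2-approximation for paths, and a PTAS when either $k$ is fixed or the robots start together at one end.

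## 1. Introduction

Mobile robots can now run chemistry experiments by travelling between the stations of a laboratory [4]. When several robots share a laboratory, a robot attending a reaction also blocks the aisle in which it stands. Reactions differ widely in length, so a good schedule must balance the workload and also decide when each aisle is blocked.

Adamson, Flaherty, Potapov and Spirakis [1] modelled this as $k$-Robot Scheduling. They proved NP-hardness on complete graphs, stars and planar graphs, and gave exact algorithms for tasks of equal duration on paths, cycles and tadpoles. For arbitrary durations they obtained a $k$-approximation on paths and cycles. They asked whether this ratio can be improved, conjectured that paths admit an exact polynomial-time algorithm, and proposed rectangular grids as the next class to study. A sequel [2] evaluates their path algorithm experimentally and proves NP-hardness on grid graphs.

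The closest other work concerns quay cranes, which share a rail and cannot pass one another. In the basic model, travel takes no time. Lim, Rodrigues and Xu [11, 12] proved this problem strongly NP-hard. They gave a fully polynomial approximation scheme for a fixed number of cranes and a 2-approximation in general, and showed that the cranes may be assumed to move in one direction. For an arbitrary number $k$ of cranes, the best ratio we know of is $2-2/(k+1)$, due to Zhang et al. [15].

We use two standard devices from scheduling: testing a guessed time span [10], and setting aside a light class of medium-length tasks, as in [14]. To handle blocking, we describe a schedule by a bounded number of integer flows that vanish at occupied stations. To handle travel from the end of a path, we replace it by a deadline and a maximum reach for each robot.

**Our Contributions.** Our main result determines the minor-closed classes on which the problem can be approximated arbitrarily well, up to an additive term independent of the durations. Assuming P ≠ NP, they are the classes of bounded treewidth. These include the paths, cycles, tadpoles and trees of [1]. Table 1 lists all our results. We do not obtain a PTAS on paths when $k$ is unbounded and the starting vertices are also arbitrary.

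| Setting | Result |
|---|---|
| Paths | NP-hard for each $k\ge2$, strongly so for unbounded $k$ (Theorem 1) |
| Rectangular grids | $(10/9-\eta)\mathrm{OPT}+\mathrm{poly}(n)$ is NP-hard (Theorem 2) |
| Bounded treewidth | $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(n)$ (Theorem 3) |
| Minor-closed classes | Dichotomy for asymptotic schemes (Theorem 4) |
| Cranes without travel times | PTAS (Theorem 5) |
| Paths | 2-approximation (Theorem 6) and $(1+\varepsilon)\mathrm{OPT}+2(n-k)$ (Corollary 1) |
| Paths, fixed $k$ | PTAS (Theorem 7) |
| Paths, robots starting on the first $k$ vertices | PTAS (Theorem 8) |

*Table 1. Each vertex holds at most one task. Unless stated otherwise, $k$ is part of the input and the starting vertices are arbitrary.*

Section 2 gives the definitions and Section 3 the hardness results. Section 4 treats bounded treewidth, and Section 5 gives the stronger guarantees for paths.

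## 2. Preliminaries

Let $G=(V,E)$ be a connected graph on $n$ vertices, with $k$ robots on distinct starting vertices. Each vertex holds at most one task, and we identify a task with its vertex. Task $v$ has a positive integer duration $d(v)$, written in binary. We put $d(v)=0$ at other vertices, write $d(S)=\sum_{v\in S}d(v)$, and let $d_{\max}$ be the largest duration.

In a *step*, each robot stays still or moves to a neighbour. No two robots may end on the same vertex or cross the same edge. A *schedule* is a sequence of steps in which, for each task $v$, some robot stays on $v$ for $d(v)$ consecutive steps. Its *time span* is its number of steps. This is a task-completing, collision-free set of schedules in the terminology of [1]. Runs of idle steps are output in binary.

**Problem 1 ($k$-Robot Scheduling).** Given $G$, the tasks and the starting vertices, find a schedule of minimum time span. We denote this minimum by OPT.

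An *asymptotic scheme* gives, for each $\varepsilon>0$, a polynomial-time algorithm with time span at most $(1+\varepsilon)\mathrm{OPT}+p_\varepsilon(n)$, where $p_\varepsilon$ is a polynomial. It is a PTAS if $p_\varepsilon=0$.

We also use a model in which robots block one another but move instantly. A *relaxed schedule* of length $T$ is a finite sequence of steps, labelled with non-decreasing real times in $[0,T]$. Each task $v$ needs an open interval $(t,t+d(v))\subseteq[0,T]$ throughout which one robot is on $v$ and is not moved. Let $\mathrm{OPT}_0$ be the least possible length. Clearly $\mathrm{OPT}_0\ge\max(d_{\max},d(V)/k)$.

**Lemma 1.** *$\mathrm{OPT}_0$ is an integer and $\mathrm{OPT}_0\le\mathrm{OPT}$. A relaxed schedule of length $T$ with $p$ steps yields a schedule of time span at most $T+p$.*

*Proof.* Labelling the $t$-th step of a schedule with time $t$ gives a relaxed schedule. In a relaxed schedule, round every label down, keeping the order of the steps. A task interval $(t,t+d(v))$ can then be replaced by $(\lfloor t\rfloor,\lfloor t\rfloor+d(v))$, so the length becomes $\lfloor T\rfloor$. Inserting one idle step for each unit of time gives a schedule. ∎

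**Lemma 2.** *The robots in a connected vertex set $C$ can be moved onto any subset of $C$ of the same size in at most $3|C|$ steps, without leaving $C$.*

*Proof.* Alon, Chung and Graham [3] show constructively that every permutation of a connected graph on $m$ vertices is a product of at most $3m$ rounds, each exchanging the ends of the edges of a matching. Take a permutation of $C$ sending the occupied set to the target set. In each round, perform only the exchanges between a robot and an empty vertex. ∎

The next bound is familiar from shelf packing.

**Observation 1.** *Sort non-negative numbers with sum $W$ and maximum $s$ in decreasing order, and cut the list into batches of $r$. The batch maxima sum to at most $s+W/r$.*

Indeed, each maximum after the first is at most the average of the preceding batch.

### 2.1. Problems used in the reductions

*$k$-Set Partition.* Given positive integers $p_1,\dots,p_m$ with sum $kB$, decide whether they can be split into $k$ sets of sum $B$. This is NP-hard for each $k\ge2$, and strongly NP-hard when $k$ is part of the input [8].

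*Rectilinear Steiner Tree.* Given a finite set $P\subseteq\mathbb Z^2$ and an integer $B$, decide whether some connected set of at most $B$ grid vertices contains $P$. This is NP-hard with polynomially bounded coordinates [7, 9]. The set may be confined to any rectangle containing $P$. Doubling all coordinates doubles the minimum number of edges in a connecting tree [9], so we may assume that all coordinates in $P$ are even.

## 3. Hardness Results

We first show that the conjecture of [1] fails unless P = NP. This parallels the hardness of crane scheduling [11], and we give a direct reduction for the robot model. Number the vertices of a path $1,\dots,n$. The robots are *docked* if they start on $1,\dots,k$.

**Theorem 1.** *$k$-Robot Scheduling on paths is NP-hard for each $k\ge2$, and strongly NP-hard when $k$ is part of the input. Both statements hold for docked robots.*

*Proof.* Take an instance of $k$-Set Partition. Put $M=B+1$, $H=4kM+B$ and $n=2k+m$. Give the vertices, from left to right, the weights
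$$a_1,\dots,a_k,\ p_1,\dots,p_m,\ b_1,\dots,b_k,\qquad a_i=(2k-i)M,\quad b_i=(2k+i)M.$$
The weights sum to $kH$. Each vertex holds a task of duration $n$ times its weight. We claim that a partition exists if and only if $\mathrm{OPT}\le nH+n-k$.

Given a partition, robot $i$ completes $a_i$, walks right while stopping for the items of the $i$-th set, and completes $b_i$. This takes $nH+n-k$ steps. Robot $i+1$ sets off $nM$ steps before robot $i$ and stops for only $nB$ steps on the way. It has therefore always covered at least as many edges as robot $i$, so there is no collision.

Conversely, in a schedule this fast each robot completes weight at most $H$, and hence exactly $H$. Two $b$-tasks weigh more than $H$, so each robot has exactly one. One $b$-task and two $a$-tasks weigh at least $(4k+2)M>H$, so each robot also has exactly one $a$-task. The robot with $a_i$ and $b_j$ has items of total weight $B+(i-j)M$, which forces $i\ge j$. The pairing is a bijection, so $i=j$ throughout, and every robot has items of weight $B$. ∎

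On grids, blocking alone makes approximation hard.

**Theorem 2.** *Let $\eta>0$ and let $p$ be a polynomial. On rectangular grids, with $k$ part of the input, it is NP-hard to find a schedule of time span at most $(10/9-\eta)\mathrm{OPT}+p(n)$.*

*Proof.* Take a Steiner instance $(P,B)$ with even coordinates and $B\ge|P|\ge2$. Let $p_0$ be a leftmost point of $P$, and put $P'=P\setminus\{p_0\}$, $r=|P'|$ and $\beta=B-r$.

Choose a rectangle $R\supseteq P$ of positive width and height, with even corner coordinates and with $p_0$ on its left side. Put $D=|R|-r$, and take $R$ large enough that $x=2D-3\beta\ge1$. The set $R\setminus P'$ is connected, because it contains every odd row and column of $R$.

Extend the row of $p_0$ to the left by a *corridor* of $x$ vertices, followed by a set $Q$ of $r$ vertices. Let $G$ be the smallest rectangular grid containing all these vertices. Call the vertices of the corridor and of $R\setminus P'$ *doors*. There are $D+x=3(D-\beta)$ doors, and they form a connected set.

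Give duration 3 to each door, 4 to each vertex of $Q$, 5 to each vertex of $P'$, and 9 to every other vertex. Place $k=d(V)/9$ robots anywhere. We show that $\mathrm{OPT}_0\le9$ exactly when the Steiner instance is positive.

Suppose it is positive. Choose a set $O$ of exactly $\beta$ doors of $R$ such that $P$ lies in one component of $G[O\cup P']$. Schedule the tasks as follows.

- Each task of duration 9 has its own robot.
- A team of $D-\beta$ robots completes the doors of $R$ outside $O$ during $(3,6)$. It completes half of the other doors during $(0,3)$ and half during $(6,9)$. At times 3 and 6 it moves within the set of doors.
- The remaining $r$ robots complete $Q$ during $(0,4)$ and $P'$ during $(4,9)$. At time 4 they move within the union of $Q$, the corridor, $O$ and $P'$.

By Lemma 2, this relaxed schedule needs at most $12n$ steps, including the initial placement.

Conversely, in a relaxed schedule of length 9 no robot is ever idle. Each robot therefore has durations $\{9\}$, $\{4,5\}$ or $\{3,3,3\}$. Exactly $D-\beta$ doors are processed during $(3,6)$; call them *closed*. The robot completing a vertex of $P'$ travels between that vertex and $Q$ at time 4 or 5. It must avoid the closed doors and the tasks of duration 9. So no corridor door is closed, exactly $\beta$ doors of $R$ are open, and these doors together with $P'$ connect $P$. The Steiner instance is positive.

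Finally, multiply all durations by an integer $\lambda$. By Lemma 1, positive instances have $\mathrm{OPT}\le9\lambda+12n$, and negative instances have $\mathrm{OPT}\ge10\lambda$. For a large enough $\lambda$ polynomial in $n$, the stated guarantee distinguishes the two cases. ∎

## 4. Algorithmic Results for Graphs of Bounded Treewidth

In the proofs we assume that $1/\varepsilon\ge4$ is an integer, and rescale $\varepsilon$ at the end. Given a target time $T$ and a *level* $j\ge1$, put
$$\sigma=\varepsilon^{2j}T,\qquad L=\varepsilon^{-2j}.$$
For $1\le q\le L$, *slot* $q$ is the interval $((q-1)\sigma,q\sigma)$. A task is *short* if $d(v)\le\varepsilon\sigma$, *long* if $d(v)>\sigma/\varepsilon$, and *medium* otherwise. Each task is medium for at most one level, and a medium task has duration at most $\varepsilon T$.

### 4.1. The outline algorithm

The algorithm chooses a level with little medium work and completes that work first. For the other tasks it searches for a coarse description of a schedule.

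For a short task $v$, let $\hat d(v)=\lceil n\,d(v)/(\varepsilon\sigma)\rceil\le n$. Put $\kappa=n(1/\varepsilon+2)$.

**Definition 1.** An *outline* consists of vertex sets $X_1,\dots,X_L$ of size $k$, a set $I(v)$ of at least $d(v)/\sigma-2$ consecutive slots for each long task $v$, and a slot $q(v)$ for each short task $v$. Writing $A_q$ for the set of long tasks with $q\in I(v)$, we require:

- **(O1)** $A_q\subseteq X_q$ for every $q$.
- **(O2)** For $q<L$, every component $C$ of $G-(A_q\cap A_{q+1})$ has $|X_q\cap C|=|X_{q+1}\cap C|$.
- **(O3)** For every $q$, every component $C$ of $G-A_q$ has $\sum_{v\in C:\,q(v)=q}\hat d(v)\le\kappa\,|X_q\cap C|$.

The next three lemmas hold on every connected graph. Treewidth is needed only to find an outline.

**Lemma 3.** *If $T\ge\mathrm{OPT}_0$, an outline exists at every level.*

*Proof.* Take a relaxed schedule of length $T$. Let $X_q$ be the occupied set at a time in slot $q$ when no step occurs. Let $I(v)$ consist of the slots contained in the interval of the long task $v$. Put $q(v)=q$ if the short task $v$ starts in $[(q-1)\sigma,q\sigma)$.

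Condition (O1) is immediate. The robots on $A_q\cap A_{q+1}$ do not move between the times defining $X_q$ and $X_{q+1}$, which gives (O2).

During slot $q$, no robot enters or leaves a component $C$ of $G-A_q$. The tasks in the sum of (O3) are therefore completed by the $r=|X_q\cap C|$ robots in $C$, each contributing duration at most $(1+\varepsilon)\sigma$. If $r=0$, the sum is empty. Otherwise it is at most $rn(1+\varepsilon)/\varepsilon+n\le\kappa r$. ∎

Condition (O3) ignores the fact that robots working on short tasks also block one another. We show that this costs little.

**Lemma 4.** *Let a connected set $C$ contain $r\ge1$ robots. Let $S\subseteq C$ be a set of tasks, each of duration at most $s$, with $d(S)\le r\Lambda$. The robots can complete $S$ within $C$ by a relaxed schedule of length $\Lambda+3s$ with $O((1+\Lambda/s)|C|)$ steps.*

*Proof.* Root a spanning tree of $C$. Give weight $d(v)$ to each $v\in S$ and weight zero to the other vertices. While the tree weighs more than $s$, choose a deepest vertex whose subtree weighs more than $s$, and call it a *hub*. Each child subtree of the hub weighs at most $s$. Group these subtrees greedily into *bundles* of weight at most $2s$, all but at most one of them heavier than $s$. Then delete the hub and its bundles. Whatever remains at the end is one more bundle.

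There are at most $d(S)/s$ hubs and at most $2d(S)/s+1$ bundles. Each bundle is connected once its hub, if it has one, is added.

First process the hubs in decreasing order of weight, $r$ at a time, placing robots on each batch by Lemma 2.

Then process the bundles in the same order and batch size. For each batch, place a designated robot in each of its bundles. This robot makes a closed depth-first tour of its bundle and hub, stopping only for the tasks of $S$ in its bundle. Walks between stops take no time, so we perform them one after another. A walking robot never meets another designated robot, since those rest in their own bundles. If its next vertex holds an undesignated robot, the two exchange roles instead of moving.

By Observation 1, the two stages take at most $s+2s+d(S)/r$ time. There are $O(1+\Lambda/s)$ batches, each needing $O(|C|)$ steps. ∎

**Lemma 5.** *From any starting vertices, an outline yields a relaxed schedule for the long and short tasks, of length $(1+5\varepsilon)T$ and with $O(Ln/\varepsilon)$ steps.*

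*Proof.* Use $L$ rounds of length $(1+5\varepsilon)\sigma$. Round $q$ starts with the robots on $X_q$; for $q=1$ this is arranged by Lemma 2. The robots on $A_q$ stay still during the round.

By (O3), a component of $G-A_q$ with $r$ robots has at most $r(1+2\varepsilon)\sigma$ short work assigned to slot $q$. Lemma 4, with $s=\varepsilon\sigma$, completes this work within the round. The components work in parallel and use $O(n/\varepsilon)$ steps in total.

The round does not change the number of robots in any component of $G-(A_q\cap A_{q+1})$. By (O2) and Lemma 2, we can reach $X_{q+1}$ in at most $3n$ steps without moving the robots on $A_q\cap A_{q+1}$.

A long task $v$ therefore keeps its robot for time at least
$$(d(v)-2\sigma)(1+5\varepsilon)\ge(1-2\varepsilon)(1+5\varepsilon)\,d(v)\ge d(v).\qquad∎$$

**Lemma 6.** *For fixed $w$, $\varepsilon$ and $j$, on graphs of treewidth at most $w$, one can find an outline or determine that none exists in polynomial time.*

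*Proof.* Let a graph have integers $b(v)$ on its vertices, and orient its edges arbitrarily. A signed integer flow with net outflow exactly $b(v)$ at each vertex exists if and only if $b$ sums to zero on each component. One with net outflow at most $b(v)$ exists if and only if these sums are non-negative. In both cases we can route on a spanning forest, using values of magnitude at most $\sum_v|b(v)|$.

Label each vertex with the bits $x_q(v)$ indicating $v\in X_q$, and with $I(v)$ or $q(v)$ where appropriate. There are constantly many labels, and (O1) is a condition on each label separately. The other conditions become the following.

- (O2) asks for a flow that vanishes on edges meeting $A_q\cap A_{q+1}$ and has net outflow $x_q(v)-x_{q+1}(v)$ at each $v$.
- (O3) asks for a flow that vanishes on edges meeting $A_q$. Its net outflow must be at most $\kappa x_q(v)-\hat d(v)$ at short tasks with $q(v)=q$, and at most $\kappa x_q(v)$ elsewhere.

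We thus seek labels and $2L-1$ flows with polynomially bounded values. Of the size conditions, it suffices to impose $|X_1|=k$, since (O1) and (O2) imply the others.

Take a nice tree decomposition of bounded width in which each edge is introduced once [5, 6]. The state at a node records the labels of the bag vertices, their net outflows in each flow over the edges introduced so far, and the number of forgotten vertices in $X_1$. There are polynomially many states.

On introducing a vertex, try every label. On introducing an edge, try all flow values allowed by the labels of its ends. On forgetting a vertex, check its outflows and update the count. At a join, require equal labels and add the outflows and counts. Accept at the empty root bag if the count is $k$. ∎

**Theorem 3.** *Fix $w$ and $\varepsilon>0$. On graphs of treewidth at most $w$, for any $k$ and any starting vertices, one can compute in polynomial time a relaxed schedule of length at most $(1+\varepsilon)\mathrm{OPT}_0$ with at most $c_\varepsilon n$ steps. Hence one can compute a schedule of time span at most*
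$$(1+\varepsilon)\mathrm{OPT}+c_\varepsilon n,\qquad c_\varepsilon=(1/\varepsilon)^{O(1/\varepsilon)}.$$

*Proof.* For an integer $T\ge d(V)/k$, some level $j\le1/\varepsilon$ has medium work at most $\varepsilon kT$. Choose such a level and apply Lemma 6. By Lemma 3, this test succeeds for every $T\ge\mathrm{OPT}_0$. Completing the tasks one at a time shows that $\mathrm{OPT}_0\le d(V)$. Binary search therefore finds a successful $T\le\mathrm{OPT}_0$.

Each medium task is longer than $\varepsilon\sigma$, so there are at most $kL$ of them. Complete them first, in sorted batches of $k$. By Observation 1 and Lemma 2, this takes time at most $2\varepsilon T$ and at most $3nL$ steps. Then apply Lemma 5.

The total length is at most $(1+7\varepsilon)T$, with $O(Ln/\varepsilon)$ steps and $L\le\varepsilon^{-2/\varepsilon}$. Lemma 1 gives the second statement. ∎

### 4.2. Minor-closed classes and crane scheduling

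**Theorem 4.** *Assume P ≠ NP, and let $\mathcal G$ be a minor-closed class of graphs. With $k$ part of the input, $k$-Robot Scheduling on the connected graphs of $\mathcal G$ has an asymptotic scheme if and only if $\mathcal G$ has bounded treewidth.*

*Proof.* If the treewidth is bounded, apply Theorem 3. Graphs excluding a fixed planar minor have bounded treewidth [13]. So a minor-closed class of unbounded treewidth contains every rectangular grid, and Theorem 2 applies. ∎

In *non-crossing crane scheduling* [11, 12], jobs $1,\dots,m$ with integer lengths are processed without interruption by cranes $1,\dots,k$. Whenever jobs $a<b$ overlap in time, the crane of $a$ must have a smaller index than the crane of $b$. The objective is the latest completion time.

**Theorem 5.** *Non-crossing crane scheduling without travel times has a PTAS when the number of cranes is part of the input.*

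*Proof.* Place the jobs in order on a path, with $k$ empty vertices at each end and between consecutive jobs. Robots on a path keep their order, so every relaxed schedule gives a crane schedule of the same length.

Conversely, take a crane schedule. Between consecutive start or completion times, put the busy cranes on their jobs and park the idle ones, in order, in the gaps. At each such time, apply Lemma 2 to the subpaths separated by the jobs that continue. This gives a relaxed schedule of the same length. The crane optimum is therefore $\mathrm{OPT}_0$, and Theorem 3 applies. ∎

## 5. Algorithmic Results for Path Graphs

We now account for travel without an additive term. Number the robots from left to right. A sequence of moves on a path is collision-free exactly when it preserves this strict order. For vertex intervals, $J<J'$ means that $J$ lies entirely to the left of $J'$.

### 5.1. A 2-approximation

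We first show that overlapping working ranges can be made disjoint at the cost of one task per robot.

**Lemma 7.** *Let $[a_i,b_i]$, for $1\le i\le r$, be non-empty vertex intervals with $a_1<\dots<a_r$ and $b_1<\dots<b_r$. Let $S_i\subseteq[a_i,b_i]$ be disjoint sets of tasks, each task of duration at most $s$, and let $S$ be their union. One can find non-empty intervals $J_1<\dots<J_r$ covering $S$ such that $J_i\subseteq[a_i,b_i]$ and $d(S\cap J_i)\le d(S_i)+s$.*

*Proof.* Write $F(p)=d(S\cap[1,p])$ and put $p_0=0$. Let $p_i$ be the largest $p\le b_i$ with $F(p)-F(p_{i-1})\le d(S_i)+s$. Since $p_{i-1}<b_i$ and one vertex adds at most $s$, we have $p_i>p_{i-1}$.

We claim that $F(p_i)\ge d(S_1)+\dots+d(S_i)$. This is clear if $p_i=b_i$. Otherwise maximality gives $F(p_i)-F(p_{i-1})>d(S_i)$, and the claim follows by induction.

Every task of $S$ left of $a_i$ belongs to $S_1\cup\dots\cup S_{i-1}$, so $F(a_i-1)\le F(p_{i-1})$. Hence no task of $S$ lies in $[p_{i-1}+1,a_i-1]$, and $p_i\ge a_i$. Take $J_i=[\max(a_i,p_{i-1}+1),p_i]$. These intervals cover $S$ because $F(p_r)=d(S)$. ∎

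Let $\ell(x,J,z)$ be the length of a shortest walk from $x$ to $z$ visiting every vertex of $J$. Let $\ell(x,J)$ be the same quantity with a free endpoint. Neither increases when $J$ shrinks.

**Lemma 8.** *Let $x_1<\dots<x_k$ and $z_1<\dots<z_k$ be vertices, and let $J_1<\dots<J_k$ be non-empty intervals containing task sets $S_i\subseteq J_i$. Suppose the integer $t$ satisfies $t\ge\ell(x_i,J_i,z_i)+d(S_i)$ for all $i$. Then in $t$ collision-free steps, each robot $i$ can go from $x_i$ to $z_i$ and complete $S_i$. The same holds with free endpoints.*

*Proof.* Robot $i$ follows its shortest walk. It goes straight to $J_i$, does all its work and waiting inside $J_i$, and then goes straight to $z_i$, arriving at time $t$.

At time $\tau$, its position lies between
$$\max(x_i-\tau,\ z_i-t+\tau)\quad\text{and}\quad\min(x_i+\tau,\ z_i+t-\tau).$$
The position equals the upper bound when the robot is left of $J_i$, and the lower bound when it is right of $J_i$. It is therefore the median of these two bounds and the nearest vertex of $J_i$. All three numbers increase strictly with $i$, and so does their median. For free endpoints, omit the terms involving $z_i$. ∎

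**Theorem 6.** *On paths, for any $k$ and any starting vertices, one can compute in polynomial time a schedule of time span at most $\mathrm{OPT}+d_{\max}\le2\,\mathrm{OPT}$.*

*Proof.* We use a variant of the partition algorithms of [1, 11]. Let $x_i$ be the starting vertex of robot $i$. By dynamic programming over $i$ and the right end of $J_i$, find non-empty intervals $J_1<\dots<J_k$ that cover the tasks and minimise $\max_i(\ell(x_i,J_i)+d(J_i))$. Lemma 8 gives a schedule attaining this value.

In an optimal schedule, let robot $i$ visit the interval $[a_i,b_i]$ and complete the tasks $S_i$. Both endpoints increase strictly with $i$, and $\ell(x_i,[a_i,b_i])+d(S_i)\le\mathrm{OPT}$. Lemma 7 with $s=d_{\max}$ gives the bound. ∎

### 5.2. A fixed number of robots

**Theorem 7.** *For each fixed $k$, $k$-Robot Scheduling on paths has a PTAS for arbitrary starting vertices.*

*Proof.* Put $h=k/\varepsilon$ and $c=\varepsilon^{-(2h+1)}$. If $\mathrm{OPT}\le c/\varepsilon$, try all of the constantly many step sequences of at most that length. Otherwise the least multiple of $c$ that is at least OPT is at most $(1+\varepsilon)\mathrm{OPT}$.

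We describe a test for multiples $T\ge d(V)/k$ of $c$. It succeeds whenever $T\ge\mathrm{OPT}$, and success gives time span at most $(1+6\varepsilon)T$. Binary search, with an upper bound from Theorem 6, then proves the theorem.

Choose a level $j\le h$ with medium work at most $\varepsilon T$. Note that $\varepsilon\sigma$ is a positive integer. Temporarily reduce every medium duration to 1, making these tasks short.

Enumerate the position $x_{i,q}$ of each robot $i$ at each time $q\sigma$, and the interval $R_{i,q}\ni x_{i,q-1},x_{i,q}$ that it visits in slot $q$. The positions $x_{i,0}$ are given. There are $n^{O(kL)}$ choices. Put $\ell_{i,q}=\ell(x_{i,q-1},R_{i,q},x_{i,q})$, and accept a choice if:

1. Positions and interval endpoints increase strictly with $i$, and every $\ell_{i,q}\le\sigma$.
2. Each long task $v$ has a robot $i$ with $R_{i,q}=\{v\}$ for at least $d(v)/\sigma-2$ consecutive slots.
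3. With durations rounded up to multiples of $\varepsilon\sigma/n$, the short tasks can be distributed among intervals containing them so that $R_{i,q}$ receives at most $(1+2\varepsilon)\sigma-\ell_{i,q}$.

The third condition is decided by dynamic programming over the vector of $kL$ rounded loads.

If $T\ge\mathrm{OPT}$, an optimal schedule gives an accepted choice. To see this, charge each short task to its robot and the slot in which it starts. A robot's charged work overruns the slot by at most $\varepsilon\sigma$, and rounding adds at most another $\varepsilon\sigma$.

Given an accepted choice, apply Lemmas 7 and 8 in each slot, allowing $(1+5\varepsilon)\sigma$ steps. A robot with $R_{i,q}=\{v\}$ does not move, so the long tasks are completed as in Lemma 5. Finally, whenever a medium task is performed, halt all robots for its original duration. This adds at most $\varepsilon T$ steps. ∎

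### 5.3. Any number of docked robots

Put $N=n-k$. The *offset* of robot $i$ is its position minus $i$. A configuration is valid exactly when the offsets lie in $[0,N]$ and are non-decreasing in $i$.

An *assignment* gives each task $v$ a robot $\rho(v)$ such that $y(v)=v-\rho(v)$ lies in $[0,N]$. Define a partial order on the tasks by
$$u\prec v\iff\rho(u)\ge\rho(v)\ \text{ and }\ y(u)<y(v).$$
For a non-empty chain $K$, let $y(K)$ be the value of $y$ at its last task. Let $\theta(i,y)$ be the largest total duration of a chain whose tasks $v$ all have $\rho(v)\ge i$ and $y(v)\le y$. This is zero if there are no such tasks. The function $\theta$ can be computed by longest paths. It is non-increasing in $i$ and non-decreasing in $y$. Appending a task $v$ to a chain shows that
$$\theta(\rho(v),y(v))\ge\theta(\rho(v),y(v)-1)+d(v).\tag{1}$$

The next lemma extends the one-directional schedules of Lim, Rodrigues and Xu [12] to our model.

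**Lemma 9.**

*(a) The assignment of a relaxed schedule of length $T$ has $d(K)\le T$ for every chain $K$.*

*(b) For docked robots, the assignment of a schedule of time span $T$ has $d(K)+y(K)\le T$ for every chain $K$.*

*(c) For docked robots, any assignment yields in polynomial time a schedule of time span at most $\max_K(d(K)+y(K))$.*

*Proof.* Let $u\prec v$. While $u$ is processed, robot $\rho(v)$ has offset at most $y(u)$. While $v$ is processed, it has offset $y(v)$. So the two tasks cannot overlap in time, which proves (a).

In a schedule, these tasks are moreover separated by at least $y(v)-y(u)$ steps, whichever comes first. For docked robots, no task $u$ starts before time $y(u)$. Sum these gaps over $K$ in order of execution. By the triangle inequality they total at least $y(K)$, which proves (b).

For (c), robot $i$ arrives at offset $y$ at time $\theta(i,y-1)+y$. If $y<N$, it leaves to the right at time $\theta(i,y)+y$. Robot $i+1$ leaves each offset no later than robot $i$, so there is no collision. By (1), each task $v$ can be started on arrival. It then ends at time $d(K)+y(K)$ for some chain $K$ ending in $v$. ∎

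**Corollary 1.** *For fixed $\varepsilon>0$, on paths with any $k$ and any starting vertices, one can compute in polynomial time a schedule of time span at most $(1+\varepsilon)\mathrm{OPT}+2N$. For docked robots the additive term is $N$.*

*Proof.* Dock the robots in at most $N$ steps. Apply Lemma 9(a) and (c) to the relaxed schedule of Theorem 3. ∎

**The layout algorithm.** To remove the additive term, we guess how each robot divides its time between work and travel. Fix $T$, a level, and integers $0\le g_1\le\dots\le g_k\le1/\varepsilon$. Give robot $i$ the *deadline* and *reach*
$$D_i=(1-\varepsilon g_i)T,\qquad Y_i=\min\bigl(N,\lfloor\varepsilon(g_i+1)T\rfloor\bigr).$$
Each $D_i$ is a multiple of $\sigma$. Add a slot 0 for the medium tasks. Robot $i$ is *active* in slot $q$ if $q\sigma\le D_i$, so the active robots form a prefix $1,\dots,k_q$.

**Definition 2.** A *layout* gives, for each $0\le q\le L$, non-empty intervals $J_{q,1}<\dots<J_{q,k_q}$ with $J_{q,i}\subseteq[i,i+Y_i]$. It allocates the tasks as follows.

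- **(L1)** Each long task $v$ is allocated to one robot $i$ in at least $d(v)/\sigma-2$ slots $q\ge1$, all with $J_{q,i}=\{v\}$.
- **(L2)** Each short task is allocated to an interval $J_{q,i}$ containing it, with $q\ge1$. Each interval receives short work at most $(1+2\varepsilon)\sigma$.
- **(L3)** Each medium task is allocated to an interval $J_{0,i}$ containing it. Each such interval receives work at most $5\varepsilon T$.

**Lemma 10.** *For docked robots, a layout yields a schedule of time span at most $(1+10\varepsilon)T$.*

*Proof.* The layout defines an assignment. Suppose tasks $u$ and $v$ are allocated in the same slot, with $\rho(u)<\rho(v)$. The intervals between theirs are non-empty, so $v-u\ge\rho(v)-\rho(u)$. Thus $y(u)\le y(v)$, and the tasks are incomparable.

In each slot, a chain $K$ therefore uses only one robot. Spread the duration of each long task evenly over its slots. A slot $q\ge1$ then contributes to $d(K)$ either short work of at most $(1+2\varepsilon)\sigma$, or a share of one long task of at most $\sigma/(1-2\varepsilon)$. Both are at most $(1+4\varepsilon)\sigma$.

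Let robot $i$ have the last task of $K$. All robots used by $K$ have index at least $i$, and hence deadline at most $D_i$. So
$$d(K)\le(1+4\varepsilon)D_i+5\varepsilon T,\qquad y(K)\le Y_i\le T-D_i+\varepsilon T.$$
Add these bounds and apply Lemma 9(c). ∎

**Lemma 11.** *For docked robots and $T=\mathrm{OPT}$, a layout exists for some level $j\le1/\varepsilon^2$ and some $g_1,\dots,g_k$.*

*Proof.* Take the assignment of an optimal schedule, and put
$$g_i=\left\lfloor\frac{T-\theta(i,N)}{\varepsilon T}\right\rfloor.$$
These integers are non-decreasing, lie in $[0,1/\varepsilon]$, and give $D_i\ge\theta(i,N)$.

*Reach.* Let $v$ be a task of robot $i$, and let $K$ be a chain attaining $\theta(i,N)$. Either $y(K)\ge y(v)$, or $v$ can be appended to $K$. In both cases Lemma 9(b) gives $\theta(i,N)+y(v)\le T$. Hence $y(v)\le Y_i$.

*Long and short tasks.* At a real time $\tau>0$, give robot $i$ the offset
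$$\min\bigl(\{Y_i\}\cup\{y:\theta(i,y)\ge\tau\}\bigr).$$
These offsets are non-decreasing in $i$. By (1), robot $i$ stands on each of its tasks $v$ during the open interval of length $d(v)$ starting at $\theta(i,y(v)-1)$. This interval ends by time $D_i$, so it meets only slots in which robot $i$ is active.

Fix any level and a slot $q\ge1$. For each active robot $i$, let $a_i$ and $b_i$ be its extreme positions in the slot. Let $S_i$ be its short tasks starting in $[(q-1)\sigma,q\sigma)$, so that $d(S_i)\le(1+\varepsilon)\sigma$. Lemma 7 with $s=\varepsilon\sigma$ gives intervals satisfying (L2). If the slot lies inside the interval of a long task $v$ of robot $i$, then $a_i=b_i=v$ and so $J_{q,i}=\{v\}$. This gives (L1).

*Medium tasks.* Group the robots by their value of $g_i$. A group of $r$ robots has total work at most $rT$. Its medium work therefore exceeds $\varepsilon rT$ at no more than $1/\varepsilon-1$ levels. There are at most $1/\varepsilon+1$ groups, so at some level $j\le1/\varepsilon^2$ no group exceeds this bound.

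Consider a group of robots $a,\dots,b$ with common reach $Y$. Its medium tasks lie in $[a,b+Y]$. Reassign them as follows.

- If $v\le b$, give $v$ to robot $v$.
- If $v>b$ and $v\ge a+Y$, give $v$ to robot $v-Y$.
- Every remaining task lies in $[i,i+Y]$ for all robots $i$ of the group. Give each in turn to a robot with the least work from this third rule.

The first two rules give each robot at most two tasks. The third gives it work at most $\varepsilon T$ plus one task. Medium tasks have duration at most $\varepsilon T$, so each robot receives at most $4\varepsilon T$. Lemma 7, applied to all the intervals $[i,i+Y_i]$ with $s=\varepsilon T$, gives (L3). ∎

**Theorem 8.** *On paths with docked robots, $k$-Robot Scheduling has a PTAS when $k$ is part of the input. Unless P = NP, it has no fully polynomial approximation scheme.*

*Proof.* If $\mathrm{OPT}\ge N/\varepsilon$, Corollary 1 gives ratio $1+2\varepsilon$. For the other case, try every positive integer $T<N/\varepsilon$, every level $j\le1/\varepsilon^2$, and all $(k+1)^{O(1/\varepsilon)}$ sequences $g$.

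For each choice, search for a layout by scanning the vertices from left to right. For each slot, the state records how many intervals have begun, whether the last is still open, and the short or medium work allocated to it. This work is an integer of size $O(N/\varepsilon)$, so there are polynomially many states. At each vertex, try all ways to open, continue or close intervals and to allocate its task. The conditions of Definition 2 can be checked from the state and this choice. At the end, require $k_q$ intervals in slot $q$.

Return the fastest schedule obtained from these layouts or from Corollary 1. By Lemmas 10 and 11, its time span is at most $(1+10\varepsilon)\mathrm{OPT}$. The last statement follows from the strong NP-hardness in Theorem 1. ∎

## 6. Conclusion

Assuming P ≠ NP, bounded treewidth is the exact condition for an asymptotic scheme on a minor-closed class. Paths have such a scheme but no exact polynomial-time algorithm, while rectangular grids have neither. The exponents in our running times grow exponentially with $1/\varepsilon$ or faster, so more efficient schemes would be valuable.

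Two questions remain. The first is whether paths admit a PTAS when $k$ is unbounded and the starting vertices are arbitrary. By Theorem 6 and Corollary 1, the unresolved instances are those in which $d_{\max}$ and $n-k$ are both at least a constant fraction of OPT. The second is the best asymptotic ratio on grids and general graphs. Observation 1 and Lemmas 1 and 2 give $2\,\mathrm{OPT}+3n^2$ on every connected graph, so unless P = NP this ratio lies between $10/9$ and 2.
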